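# Certifying Records Under Feedback Covariate Shift: A Sharp Threshold at $e^{-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning-guided design usually aims at a *record*: an object fitter than everything in the training data. Conformal prediction under feedback covariate shift gives confidence sets for designed objects without assumptions on the fitness landscape. We ask whether any method with such a guarantee can certify a record before the design is measured.

We find the exact error level above which this can be done with probability one on some landscape. As the training set grows, this level tends to $e^{-2}$, so the limiting confidence is about $86.5\%$. For the claim that at least one of $m$ designs sets a record, the limit is $e^{-2}/m$. We also solve the problem for every finite training set and any number of adaptive pilot measurements.

Conformal prediction falls well short of this limit. At miscoverage level $\alpha$, for every score function and design algorithm, it correctly certifies a record with probability at most $\alpha/(1-\alpha)$, and this bound is sharp. For small $\alpha$ and large training sets, the best valid method achieves order $\alpha\log(1/\alpha)$.

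## 1. Promising to beat the training data

A protein engineer has measured the fitnesses of $n$ sequences drawn from a library. Her model proposes a new sequence and predicts that it will beat all of them. Before paying for its synthesis, her collaborator asks for this prediction to be backed by a statistical guarantee that does not assume the model is right. How much confidence can she offer?

Fannjiang et al. [1] introduced *feedback covariate shift* (FCS) to study this design problem. Under FCS, the distribution of the designed input depends on the training data, while the conditional distribution of the label stays the same. They constructed confidence sets that cover the design's label with probability at least $1-\alpha$. Coverage alone does not say whether such a set can lie entirely above the best training label.

There is reason to doubt that it can. A record lies in a range of fitness where nothing has been observed, and collecting more data moves that range further out. On the other hand, the place where this range begins is random, and the landscape is fixed before the library is sampled. A design algorithm with feedback can exploit this randomness. We determine exactly how the two effects balance.

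### 1.1 Certificates of improvement

Inputs lie in a standard Borel space $\mathcal X$, and the library distribution $P_X$ is fixed and known. Labels lie in $[0,\infty)$, with zero meaning nonfunctional. A *landscape* is any conditional distribution $P_{Y\mid X}$. Every measurement is a fresh draw from the landscape.

Fix $n\ge2$, $m\ge1$ and $r\ge0$. A *procedure*, which may be randomized, has three steps.

1. It observes i.i.d. training data $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\sim P_X$.
2. It adaptively chooses and measures $r$ *pilot* inputs. Let $Y_{\max}$ be the largest of the $n+r$ labels observed.
3. It chooses $m$ designs $X_{\mathrm{test},j}$. Without seeing their labels, it either *certifies* or *abstains*.

A *record* is the event $\max_jY_{\mathrm{test},j}>Y_{\max}$.

**Definition 1.** A procedure is *valid at level* $\alpha\in(0,1)$ if, for every landscape,
$$\mathbb P(\text{certify, no record})\le\alpha .$$
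Its *power* on a landscape is $\mathbb P(\text{certify, record})$.

The setting of [1] has $m=1$ and $r=0$. There, any confidence set with coverage $1-\alpha$ gives a valid procedure, which certifies when the set lies above $Y_{\max}$. Validity, like coverage, is a marginal statement. It is required on all landscapes, whereas power may be evaluated on the most favorable one.

### 1.2 Our contributions

First, we find the exact level above which a valid procedure can have power one, for all $n$, $m$ and $r$ (Theorem 1). Second, we give a design algorithm that achieves power one at every such level (Theorem 2). Third, we determine the largest power of conformal prediction under FCS (Theorem 3). Finally, for a single design, we determine the optimal power at small levels up to a constant factor (Theorem 4).

### 1.3 Prior work

The method of [1] builds on weighted conformal prediction [2] and has been extended to more general dependence [3, 4]. Fannjiang and Listgarten [5] discuss the tension between novelty and trustworthy prediction, of which our question is a quantitative version.

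Several methods give guarantees that candidates clear a target, through selection [6], algorithm choice [7], lower confidence bounds [8], or a certificate that a batch contains a hit [9]. Our batch criterion is of the last type. What distinguishes our problem is that the target is the maximum of the labels used to justify the certificate, and that we optimize over the design algorithm as well. We know of no earlier sharp limit for this problem.

Conformal prediction is universal among symmetric methods that are valid under exchangeability [10]. Vovk [11, 12] shows that using the i.i.d. assumption permits an improvement, limited on average to a factor of $e$ for e-values. Our rule of trusting a fixed band when every residual falls inside it is the simplest case of his binary randomness predictor [12]. There the test input is i.i.d. with the training inputs. Here it is chosen to lie beyond all of them.

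We borrow two further ideas. Altering a distribution where it is unlikely to be sampled is a standard route to distribution-free impossibility results [13, 14]. Choosing a random scale and bounding martingale increments comes from selective prediction [15, 16]. We show that both lead to the same variational problem, and we solve it.

## 2. Certifying records under feedback covariate shift

### 2.1 The threshold

Give each label a rank $u\in[0,1]$ in the library's fitness distribution. Suppose an adversary modifies the landscape by *knocking out* a label of rank $u$, that is, setting it to zero, with probability $\phi(u)$. The engineer is deceived if none of her measurements is knocked out but all of her designs are.

Let $U_1,\dots,U_n$ be independent uniform ranks with maximum $M$, and put
$$g(p)=p^m(1-p)^r,\qquad A_\phi(u)=\int_0^u(1-\phi).$$
If the pilots and designs all had rank $M$, the probability of deception would be
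$$J(\phi)=\mathbb E\Big[g(\phi(M))\prod_{i=1}^n(1-\phi(U_i))\Big]=\int_0^1g(\phi)\,d(A_\phi^n).\tag{1}$$
With the supremum taken over measurable $\phi:[0,1]\to[0,1]$, define
$$\alpha_n=\sup_\phi J(\phi),\qquad \kappa=\max_{p\in[0,1]}(1-p)g(p)=\frac{m^m(r+1)^{r+1}}{(m+r+1)^{m+r+1}}.$$

Our main result is that $\alpha_n$ is the exact threshold. All proofs are in Appendix A1.

**Theorem 1.**

(a) *Let $\alpha\le\alpha_n$. For every $P_X$ and on every landscape, a procedure valid at level $\alpha$ abstains with positive probability. This probability is at least $(\alpha_n-\alpha)/\kappa$.*

(b) *Let $\alpha>\alpha_n$. For every atomless $P_X$, some procedure valid at level $\alpha$ has power one on some landscape.*

(c) *We have $\alpha_\infty\le\alpha_n\le e^{1/(n-1)}\alpha_\infty$, where*
$$\alpha_\infty=\begin{cases}\dfrac{e^{-2}}{m},&r=0,\\[2ex] e^{-1}\Big(1+\dfrac rm\Big)^{-m/r}\dfrac{m^m(r+1)^{r+1}}{(m+r)^{m+r+1}},&r\ge1.\end{cases}$$
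*For $m=1$ and $r=0$,*
$$\alpha_n=\frac14\left(\frac{n+1}{4+(n-1)\,4^{-1/(n-1)}}\right)^{n-1}.$$

Lemma 2 gives $\alpha_n$ in terms of a one-dimensional integral in all cases. Measurement noise is not the source of the obstruction: part (a) remains true if only noiseless landscapes are considered (Remark 1).

**Where $e^{-2}$ comes from.** As an informal illustration, take $m=1$, $r=0$ and $n$ large, and measure ranks from the top by $t=n(1-u)$. Then (1) becomes
$$\int_0^\infty\phi(t)(1-\phi(t))\exp\Big(-t-\int_t^\infty\phi\Big)dt .$$
The optimal profile is $\phi(t)=(2-t)/(4-t)$ for $t\le2$, and zero otherwise. For this profile the integrand is $e^{-2}(2-t)/2$ on $[0,2]$. Thus the adversary alters only the top $2/n$ of the library, and never with probability above one half.

### 2.2 A design algorithm that reaches the threshold

Let $\mu$ be a regression model fixed before the training data are seen, such that $\mu(X)$ is atomless under $P_X$. The *predicted rank* $\rho(x)=\mathbb P(\mu(X)\le\mu(x))$ is then uniform under $P_X$. The following algorithm steps just beyond the best training input, at a scale that the landscape cannot anticipate.

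**Algorithm 1** (Random-scale design). *Input:* training data, model $\mu$, tolerance $\eta\ge0$, integer $d\ge2$.

1. Set $M=\max_{i\le n}\rho(X_i)$.
2. Draw $L$ uniformly from $\{0,\dots,d^2-1\}$. Divide $[0,1]$ into $nd^L$ equal cells, and let $(u_-,u_+)$ be the cell containing $M$.
3. Draw and measure $r$ independent pilots from $P_X$ conditioned on $\rho(X)\in(u_-,M)$.
4. Draw $m$ independent designs from $P_X$ conditioned on $\rho(X)\in(M,u_+)$.
5. Certify if all $n+r$ measured points satisfy $|Y-\mu(X)|\le\eta$ and $\min_j\mu(X_{\mathrm{test},j})-\eta>Y_{\max}$.

**Theorem 2.** *Algorithm 1 is valid at level $\alpha_n+5(m+r)/\sqrt d$. Let*
$$\Gamma=\min_j\mu(X_{\mathrm{test},j})-\max_{i\le n}\mu(X_i).$$
*On every landscape with $|Y-\mu(X)|\le\eta$ almost surely, its power is at least $\mathbb P(\Gamma>2\eta)$. This bound equals one for $\eta=0$ and tends to one as $\eta\to0$.*

For $m=1$ and $r=0$, the design distribution is symmetric in the training data and absolutely continuous with respect to $P_X$, as required in [1]. The proof also gives a confidence set with the same error bound: report $\mu(X_{\mathrm{test}})\pm\eta$ if all training residuals are at most $\eta$, and all labels otherwise.

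**Learning the model.** One can reserve $n_0\le n-2$ training points to fit $\mu$ and run the algorithm on the rest, keeping all labels in $Y_{\max}$ and abstaining if $\mu(X)$ has atoms. Conditioning on the reserved points gives validity with $\alpha_{n-n_0}$ in place of $\alpha_n$.

For example, if $P_X$ has a density on $\mathbb R^p$, then $p$ points almost surely determine a noiseless linear landscape. With $\eta=0$, the power is at least $1-p/n$ on every nonzero landscape of this kind, since that is the probability that the best point is not reserved.

**Taking larger steps.** The steps in Algorithm 1 can be extremely small. For one design, a single scale suffices, and the step can be a fixed fraction of the typical spacing $1/n$ between ranks.

**Proposition 1.** *Let $m=1$, $r=0$, $\delta\in(0,1)$ and $h=3\delta/n$. Draw $T$ with density $(2/h)(1-t/h)$ on $[0,h]$, so that $\mathbb ET=\delta/n$. If $M+T\ge1$, abstain. Otherwise draw the design from $P_X$ given $\rho(X)=M+T$, and apply step 5. This procedure is valid at level $\alpha_n+\delta/2$. For $\eta=0$, its power on the landscape $Y=\mu(X)$ is at least $1-\delta$.*

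**Feedback is necessary.** Suppose a single design is independent of the training data, with no pilots, and has power one. Let $F$ be the distribution function of library labels. Independence forces $F(Y_{\mathrm{test}}-)=1$ almost surely. Knocking out every label $y$ with $F(y-)=1$ leaves the training data unchanged and makes every certificate false. Under standard covariate shift, power one is therefore impossible at every level $\alpha<1$.

### 2.3 Conformal prediction rarely certifies a record

For the rest of Section 2, let $m=1$ and $r=0$. We recall the construction of [1]. Let $v(\cdot\,;D)$ be the density, relative to $P_X$, of the design distribution induced by a data set $D$. Write $Z_{-i}$ for the training data without $Z_i$. For a candidate label $y$, define normalized weights
$$w_i^y\propto v\big(X_i;Z_{-i}\cup\{(X_{\mathrm{test}},y)\}\big)\quad(i\le n),\qquad w^y_{n+1}\propto v(X_{\mathrm{test}};Z_{1:n}).$$
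A score function assigns scores $S_1^y,\dots,S_{n+1}^y$ to the training points and the candidate point. The full conformal set $C_\alpha(X_{\mathrm{test}})$ contains $y$ when $S_{n+1}^y$ is at most the $(1-\alpha)$-quantile of $\sum_iw_i^y\delta_{S_i^y}$.

**Theorem 3.** *For every library, landscape, design algorithm and score function, every fixed label $y$, and every $1\le k\le n$,*
$$\mathbb P\big(Y_{\mathrm{test}}\text{ exceeds the $k$-th largest training label},\ y\notin C_\alpha(X_{\mathrm{test}})\big)\le\frac{k\alpha}{1-\alpha}.$$
*In particular, the full conformal set has power at most $\alpha/(1-\alpha)$. For every $n$ and every $\alpha\le1/2$, this bound on the power cannot be improved.*

Taking $y=0$ shows that if a design algorithm usually sets records, its conformal set at a small level usually allows that the design is nonfunctional. The bound also holds for the split conformal set in [1].

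### 2.4 Below the threshold

Fix an atomless $P_X$. Let $\Pi_n(\alpha)$ be the supremum of the power over all landscapes and all procedures valid at level $\alpha$. Keeping each certificate of Algorithm 1 with a fixed probability shows that
$$\Pi_n(\alpha)\ge\min\{1,\alpha/\alpha_n\}.\tag{2}$$
For small $\alpha$ it is better to certify more readily when the library sample is unusually poor.

**Theorem 4.** *For all $\alpha\in(0,1)$,*
$$\int_0^1n\min\{u^{n-1},\alpha\}\,du\ \le\ \Pi_n(\alpha)\ \le\ \alpha\big(e^2\log(1/\alpha)+e+2\big).$$
*The left side tends to $\alpha(1+\log(1/\alpha))$ as $n\to\infty$.*

Together with Theorem 3, this shows that the ratio of the best valid power to the best conformal power is unbounded.

## 3. Consequences for protein design

The fluorescence experiments in [1] use $\alpha=0.1$ and $n\ge96$. We evaluate our formulas at these settings, where $\alpha_n$ is within $1.1\%$ of $\alpha_\infty$.

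**One design.** By Theorem 1, every valid procedure abstains at least $14\%$ of the time, even with a perfect model. By (2), power above $0.73$ is attainable. Proposition 1, with a mean step of one tenth of the typical spacing and with certificates kept with a suitable probability, gives power at least $0.48$. The conformal power is at most $1/9$.

**Batches and pilots.** The table lists $\alpha_\infty$.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $r=0$ | 0.1353 | 0.0677 | 0.0451 |
| $r=1$ | 0.0920 | 0.0323 | 0.0164 |
| $r=2$ | 0.0708 | 0.0194 | 0.0080 |

With one design, no amount of library data gives power one at $90\%$ confidence, but one pilot measurement does. Without pilots, the smallest batches permitting power one at $90\%$, $95\%$ and $99\%$ confidence have $2$, $3$ and $14$ designs.

## 4. Discussion

Feedback is usually treated as an obstacle to uncertainty quantification. For certifying records it is also a resource, because it lets a design track the random edge of the training data.

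Our impossibility results apply to every library and landscape, including finite sequence spaces. The matching procedures are valid on every landscape, but their power requires an atomless library and a model whose errors are smaller than the gaps between top fitnesses. They establish that the limits are sharp and are not proposed for noisy assays.

Two questions remain open. One is the exact value of $\Pi_n(\alpha)$ below the threshold. The other is the threshold when the model predicts only the order of the fitnesses.

## A1. Proofs

### A1.1 Knock-out landscapes

Fix a landscape, and let $F$ be the distribution function of library labels. Give each measured or designed label $Y$ the rank
$$U=F(Y-)+V\,(F(Y)-F(Y-)),$$
where $V$ is a fresh uniform variable. The training ranks $U_1,\dots,U_n$ are i.i.d. uniform; let $M$ be their maximum. A strictly larger label always has a rank at least as large.

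**Lemma 1.** *Let $\phi:[0,1]\to[0,m/(m+r)]$ be nondecreasing. Every procedure valid at level $\alpha$ satisfies, on every landscape,*
$$\mathbb E[\mathbf 1\{\text{certify}\}\,\xi_\phi]\le\alpha,\qquad\text{where }\ \xi_\phi=g(\phi(M))\prod_{i=1}^n(1-\phi(U_i)).$$

*Proof.* Define a second landscape as follows: draw $Y$ from the original one, draw its rank $U$, and replace $Y$ by zero with probability $\phi(U)$.

Couple the runs of the procedure on the two landscapes. If none of the $n+r$ measured labels is knocked out, they choose the same designs and make the same decision. If, in addition, every design whose original label exceeds $Y_{\max}$ is knocked out, the second run has no record. Validity on the second landscape gives
$$\alpha\ge\mathbb E\Big[\mathbf 1\{\text{certify}\}\prod_{i=1}^{n+r}(1-\phi(U_i))\prod_{j=1}^mq_j\Big].\tag{3}$$
The expectation is over the original run. Here $q_j=\phi(U_{\mathrm{test},j})$ if $Y_{\mathrm{test},j}>Y_{\max}$, and $q_j=1$ otherwise.

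Let $M'\ge M$ be the largest of the $n+r$ measured ranks. Each pilot factor is at least $1-\phi(M')$, and each $q_j$ is at least $\phi(M')$. Since $g$ increases on $[0,m/(m+r)]$,
$$\prod_{i=n+1}^{n+r}(1-\phi(U_i))\prod_{j=1}^mq_j\ \ge\ g(\phi(M'))\ \ge\ g(\phi(M)).\tag{4}$$
Substituting into (3) proves the lemma. ∎

**Remark 1.** If $Y=f(X)$, then (3) needs validity only on noiseless landscapes. To see this, let $\psi(y)$ be the knock-out probability of the label $y$, averaged over $V$. Take refining finite partitions of $\mathcal X$ that separate points. Give each cell an independent uniform variable, and set $f(x)$ to zero when the variable of its cell is below $\psi(f(x))$. Every realization is a noiseless landscape.

Condition on a run under $f$. Its distinct inputs eventually lie in distinct cells, and a design that sets a record differs from every measured input. The probability that no measured label is knocked out and every record-setting design is knocked out is then at least
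$$\prod_{i\le n+r}(1-\psi(Y_i))\prod_{j:\,Y_{\mathrm{test},j}>Y_{\max}}\psi(Y_{\mathrm{test},j}),$$
since repeated inputs only remove factors. Fatou's lemma gives (3).

### A1.2 The variational problem

We use the odds $o=p/(1-p)$. For $o\ge0$ and $c>0$, define
$$G(o)=g\Big(\frac o{1+o}\Big)=\frac{o^m}{(1+o)^{m+r}},\qquad H(c)=\max_{o\ge0}\{G(o)-co\}.$$
Put $o_0=(m-1)/(r+1)$ and $o_1=m/(r+1)$.

The ratio $G(o)/o$ increases up to $o_0$ and then decreases. Its supremum is $c_0=G'(o_0)$. Also,
$$G'(o)=\frac{o^{m-1}(m-ro)}{(1+o)^{m+r+1}},\qquad(\log G')'(o)=\frac{m-1}o-\frac r{m-ro}-\frac{m+r+1}{1+o}.\tag{5}$$
For $o>o_0$ we have $(m-1)/o<(m+r)/(1+o)$. Hence $G'$ decreases strictly from $c_0$ to $0$ on $(o_0,m/r)$, where $m/0=\infty$.

For $c\ge c_0$, the maximum defining $H(c)$ is zero and is attained at $o(c)=0$. For $c<c_0$, the maximum is positive. On $[0,o_0]$, the function $o\,(G(o)/o-c)$ increases wherever it is positive. So the maximizer $o(c)$ is the unique solution of $G'(o)=c$ in $(o_0,m/r)$.

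The function $H$ is convex, with $H'(c)=-o(c)$ almost everywhere. By the definition of $\kappa$, we have $G(o)\le\kappa(1+o)$, with equality only at $o_1$. Therefore
$$H(\kappa)=\kappa,\qquad o(\kappa)=o_1,\qquad\kappa<c_0.\tag{6}$$

**Lemma 2.** *Let $\omega(s)=o(\kappa s^{1-n})$ and $b=\int_0^1\omega(s)\,ds$. Then*
$$\alpha_n=\kappa\,(1+b)^{-(n-1)}.$$
*The supremum is attained by a nondecreasing function $\phi^\star\le m/(m+r+1)$ that is positive and strictly increasing on an interval $(u_0,1]$.*

*Proof.* Write $c(s)=\kappa s^{1-n}$. The function $s^nH(c(s))$ is Lipschitz and vanishes near zero. Its derivative is $ns^{n-1}H(c(s))+(n-1)\kappa\,\omega(s)$ almost everywhere. Integrating and using (6) gives
$$\int_0^1ns^{n-1}H(c(s))\,ds=\kappa\,(1-(n-1)b).\tag{7}$$
The definition of $H$ also gives, for all $p\in[0,1]$ and $c>0$,
$$(1-p)g(p)\le cp+(1-p)H(c).\tag{8}$$

Take any $\phi$ with $a=A_\phi(1)>0$; otherwise $J(\phi)=0$. Put $s(u)=A_\phi(u)/a$, so that $(1-\phi)\,du=a\,ds$ and $\int\phi=1-a$. Apply (8) with $c=c(s(u))$ wherever $s(u)>0$, and then use (7):
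$$\begin{aligned}J(\phi)&=a^{n-1}\int_0^1ns(u)^{n-1}(1-\phi)\,g(\phi)\,du\\&\le\kappa a^{n-1}\big[n(1-a)+a(1-(n-1)b)\big]\\&=\kappa(1+b)^{-(n-1)}\,x^{n-1}\big(n-(n-1)x\big),\end{aligned}$$
where $x=a(1+b)$. For $x\ge0$, the function $x^{n-1}(n-(n-1)x)$ has maximum one, attained at $x=1$. This proves the upper bound.

For equality, define an increasing bijection of $[0,1]$ and a profile by
$$u(s)=\frac1{1+b}\int_0^s(1+\omega),\qquad\phi^\star(u(s))=\frac{\omega(s)}{1+\omega(s)}.$$
Then $A_{\phi^\star}(u(s))=s/(1+b)$. Thus $x=1$, and (8) holds with equality throughout. Finally, $\omega$ is nondecreasing and at most $o_1$, and it is positive and strictly increasing where $c(s)<c_0$. This gives the stated properties of $\phi^\star$. ∎

### A1.3 Proof of Theorem 1

**Part (a).** We have $\mathbb E\xi_{\phi^\star}=\alpha_n$. Also $\xi_{\phi^\star}\le\kappa$, because its product contains the factor $1-\phi^\star(M)$. Lemma 1 therefore gives
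$$\alpha\ge\alpha_n-\kappa\,\mathbb P(\text{abstain}).$$

It remains to show that a procedure that almost never abstains has $\alpha>\alpha_n$. For this it suffices that the two ends of (4), with $\phi=\phi^\star$, differ almost surely on the event $u_0<M<1$.

If $M'>M$, this follows from strict monotonicity. Suppose $M'=M$. A label exceeding $Y_{\max}$ can have rank $M$ only if $F$ equals $M$ on an interval. There are only countably many such values, so this has probability zero. Hence every $q_j$ exceeds $\phi^\star(M)$, and (4) is again strict.

**Part (b).** Let $\mu$ be a Borel injection of $\mathcal X$ into $[0,1]$, so that $\mu(X)$ is atomless. Apply Theorem 2, proved below, to the landscape $Y=\mu(X)$, with $\eta=0$ and $d$ large.

**Part (c).** Substituting $s=e^{-t/(n-1)}$ gives $(n-1)b=B_n$, where
$$B_n=\int_0^\infty o(\kappa e^t)\,e^{-t/(n-1)}dt\ \le\ B:=\int_0^\infty o(\kappa e^t)\,dt.$$
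By (6),
$$\int_0^\infty o(\kappa e^t)\,e^t\,dt=\frac1\kappa\int_\kappa^\infty o(c)\,dc=\frac{H(\kappa)}\kappa=1.$$
Since $e^t\ge1+t$, it follows that $B\le1$ and $\int t\,o(\kappa e^t)\,dt\le1-B$. Hence $B_n\ge B-(1-B)/(n-1)$. Using $x-x^2/2\le\log(1+x)\le x$, we obtain
$$B\ \ge\ (n-1)\log(1+b)\ \ge\ B-\frac{1-B+B^2/2}{n-1}\ \ge\ B-\frac1{n-1}.$$
By Lemma 2, the claimed bounds hold with $\alpha_\infty=\kappa e^{-B}$.

To evaluate $B=\int_\kappa^{c_0}o(c)\,dc/c$, substitute $c=G'(o)$ and use (5):
$$\begin{aligned}B&=\int_{o_0}^{o_1}\Big(r+1+\frac m{m-ro}-\frac{m+r+1}{1+o}\Big)do\\&=1+\frac mr\log\Big(1+\frac rm\Big)-(m+r+1)\log\frac{m+r+1}{m+r}.\end{aligned}$$
For $r=0$ the middle term is $1$. This gives the formula for $\alpha_\infty$.

For $m=1$ and $r=0$, we have $\kappa=1/4$ and $\omega(s)=(2s^{(n-1)/2}-1)_+$. Integration gives
$$1+b=\frac{4+(n-1)4^{-1/(n-1)}}{n+1},$$
which yields the formula for $\alpha_n$. ∎

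### A1.4 Proofs of Theorem 2 and Proposition 1

Say that a point *misses* if $|Y-\mu(X)|>\eta$. For an arbitrary landscape, let $\phi(u)$ be the probability that a library point misses given $\rho(X)=u$, and write $A=A_\phi$. Then
$$\mathbb P(\text{no training point misses},\ M\le u)=A(u)^n.$$
By step 5, a false certificate requires that no measured point misses and that every design misses.

Both proofs use one observation. Partition $[0,1]$ into finitely many intervals $I$, and let $\bar\phi$ equal the average $\bar\phi_I$ of $\phi$ on each. Since $A_{\bar\phi}$ and $A$ agree at all endpoints,
$$\sum_Ig(\bar\phi_I)\int_Id(A^n)=J(\bar\phi)\le\alpha_n.\tag{9}$$

*Proof of Theorem 2.* Let $\phi_\ell$ be the cellwise average of $\phi$ for the partition into $nd^\ell$ cells. Let $\phi_\ell^-(u)$ and $\phi^+_\ell(u)$ be the averages of $\phi$ over the parts of the cell of $u$ lying below and above $u$. Given $L=\ell$, the probability of a false certificate is at most
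$$\int_0^1(1-\phi_\ell^-)^r(\phi_\ell^+)^m\,d(A^n).$$

Let $\gamma$ equal $n(i/n)^{n-1}$ on $((i-1)/n,i/n]$. Then $d(A^n)\le\gamma\,du$, and $\int\gamma=\sum_{i\le n}(i/n)^{n-1}\le2$. By (9), the preceding integral is at most
$$\alpha_n+\int_0^1\big(r|\phi_\ell^--\phi_\ell|+m|\phi_\ell^+-\phi_\ell|\big)\gamma\,du.\tag{10}$$

Fix a cell $I=(u_-,u_+)$ at level $\ell$, and let $\Delta_I$ be the average of $|\phi_{\ell+1}-\phi_\ell|$ on $I$. The function $\phi-\phi_{\ell+1}$ is bounded by one and integrates to zero on each of the $d$ subcells. Hence, for $u\in I$,
$$\Big|\int_u^{u_+}(\phi-\phi_\ell)\Big|\le|I|\,(\Delta_I+1/d).$$
With $z=(u_+-u)/|I|$, this gives
$$|\phi_\ell^+(u)-\phi_\ell(u)|\le\min\Big\{1,\frac{\Delta_I+1/d}z\Big\}\le\sqrt{\frac{\Delta_I+1/d}z}.$$
The average of the right side over $I$ is $2\sqrt{\Delta_I+1/d}$. The same bound holds for $\phi_\ell^-$.

Let $\nu$ be the probability measure with density proportional to $\gamma$. Since $\gamma$ is constant on the cells at level zero, $(\phi_\ell)$ is a $[0,1]$-valued martingale under $\nu$. Orthogonality of its increments gives
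$$\sum_\ell\mathbb E_\nu(\phi_{\ell+1}-\phi_\ell)^2\le\tfrac14.$$
By Cauchy–Schwarz, the mean of $\Delta_I$ is at most $1/(2d)$ when the level is uniform and the cell is drawn from $\nu$. By Jensen's inequality, the integral in (10), averaged over $L$, is at most
$$4(m+r)\sqrt{3/(2d)}\le5(m+r)/\sqrt d.$$
This proves validity.

For the power, note that pilots have smaller predictions than the best training input, and designs have strictly larger ones. Thus $\Gamma>0$ almost surely, and its law depends on neither $\eta$ nor the landscape. If no point misses and $\Gamma>2\eta$, then for every $j$,
$$Y_{\mathrm{test},j}\ \ge\ \mu(X_{\mathrm{test},j})-\eta\ >\ \max_{i\le n}\mu(X_i)+\eta\ \ge\ Y_{\max}.$$
So the algorithm certifies, and the certificate is correct. ∎

*Proof of Proposition 1.* Let $f=nA^{n-1}$, which is nondecreasing and at most $n$. For $0\le t\le1$, define
$$\begin{aligned}E_+(t)&=\int_0^{1-t}f(u)(1-\phi(u))\,\phi(u+t)\,du,\\E_-(t)&=\int_0^{1-t}f(u+t)(1-\phi(u+t))\,\phi(u)\,du,\end{aligned}$$
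and set both to zero for $t>1$. The probability of a false certificate is at most $\mathbb EE_+(T)$. Using the monotonicity of $f$ twice,
$$E_+(t)-E_-(t)\le\int_0^{1-t}f(u)\big(\phi(u+t)-\phi(u)\big)du\le\int_t^1f\phi-\int_0^{1-t}f\phi\le nt.$$
Moreover,
$$\tfrac12\mathbb E\big[E_+(T)+E_-(T)\big]=\int_0^1\!\!\int_0^1\frac1h\Big(1-\frac{|u-u'|}h\Big)_+\phi(u')\,du'\,d(A^n)(u).$$

The quantity $(1-|u-u'|/h)_+$ is the probability that $u$ and $u'$ share a cell of a uniformly shifted grid of mesh $h$. Intersect these cells with $[0,1]$. The last integral is then the expectation of
$$\sum_I\Big(\frac1h\int_I\phi\Big)\int_Id(A^n).$$
Since $|I|\le h$ and $g(p)=p$, this is at most $\alpha_n$ by (9). Hence
$$\mathbb EE_+(T)\le\alpha_n+n\,\mathbb ET/2=\alpha_n+\delta/2.$$

On the landscape $Y=\mu(X)$, the procedure certifies correctly unless $M+T\ge1$. That event has probability at most $n\,\mathbb ET=\delta$. ∎

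### A1.5 Proof of Theorem 3

**The bound.** Let $\mathbb E_0$ denote expectation when $Z_1,\dots,Z_{n+1}$ are i.i.d. library points. Put
$$v_{n+1}=v(X_{n+1};Z_{1:n}),\qquad v_i=v\big(X_i;Z_{-i}\cup\{(X_{n+1},y)\}\big)\quad(i\le n).$$
The FCS distribution has density $v_{n+1}$ with respect to this i.i.d. distribution.

If $y$ is excluded, the scores strictly below $S^y_{n+1}$ carry weight at least $1-\alpha$. So $w_{n+1}^y\le\alpha$, which means
$$v_{n+1}\le\frac\alpha{1-\alpha}\sum_{i=1}^nv_i.$$

Let $R$ be the event that fewer than $k$ training labels are at least $Y_{n+1}$. Let $R_i\supseteq R$ be the same event with $Y_i$ omitted. The probability in the theorem is
$$\mathbb E_0\big[v_{n+1}\mathbf 1_R\,\mathbf 1\{y\notin C_\alpha(X_{n+1})\}\big]\le\frac\alpha{1-\alpha}\sum_{i=1}^n\mathbb E_0[v_i\mathbf 1_{R_i}].$$
The event $R_i$ does not involve $Z_i$, and $v_i$ integrates to one over $X_i$. Hence $\mathbb E_0[v_i\mathbf 1_{R_i}]=\mathbb P_0(R_i)$. Exchangeability of the remaining $n$ labels gives $\mathbb P_0(R_i)\le k/n$, which proves the bound.

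A certificate excludes $y=0$, so $k=1$ gives the bound on the power. For the split conformal set, condition on the data used to fit the model. Exclusion again forces the test weight to be at most $\alpha$, and the same argument applies to the calibration data.

**Sharpness.** Let $P_X$ be uniform on $[0,1]$, let $Y=X$, and use the score $|y-x|$. Put $\beta=\alpha/(1-\alpha)\le1$ and fix a small $\varepsilon>0$. Define the design distribution for a data set $D$ as follows.

- If all scores in $D$ are zero and its largest input $M$ lies in $(\varepsilon,1-\varepsilon)$, sample uniformly from $(M,M+\varepsilon)$ with probability $\beta$, and from $(0,\varepsilon)$ otherwise.
- If exactly one point of $D$ has a nonzero score, and its input $x$ exceeds $\varepsilon$, sample uniformly from $(x-\varepsilon,x)$.
- In all other cases, sample from $P_X$.

Suppose the first case produces $X_{\mathrm{test}}\in(M,M+\varepsilon)$, and let $y\ne X_{\mathrm{test}}$. The unnormalized weight of the candidate point is $\beta/\varepsilon$, and that of the best training point is $1/\varepsilon$. So $w_{n+1}^y\le\beta/(1+\beta)=\alpha$. The weighted quantile is therefore zero, and $y$ is excluded.

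Thus $C_\alpha(X_{\mathrm{test}})=\{X_{\mathrm{test}}\}$, which is a correct certificate. The power is at least $\beta\,\mathbb P(\varepsilon<M<1-\varepsilon)$, and this tends to $\beta$ as $\varepsilon\to0$. ∎

### A1.6 Proof of Theorem 4

**Upper bound.** Put $\lambda=\log(1/\alpha)$, $\tau=\min\{1,\lambda/n\}$ and $k=\lfloor e\lambda\rfloor$. Let $N$ count the training ranks above $1-\tau$. Then $\mathbb P(N=0)\le\alpha$, and
$$\mathbb P(N>k)\le e^{-e\lambda}\,\mathbb Ee^N\le e^{-e\lambda+(e-1)\lambda}=\alpha.$$
Apply Lemma 1 with $\phi(u)=\mathbf 1\{u>1-\tau\}/(k+1)$. On the event $1\le N\le k$,
$$\xi_\phi\ge\frac1{k+1}\Big(1-\frac1{k+1}\Big)^k\ge\frac1{e(k+1)}.$$
Therefore $\mathbb P(\text{certify})\le2\alpha+e(k+1)\alpha$, which gives the upper bound.

**Lower bound.** Take $\mu$ as in the proof of Theorem 1(b), with $\eta=0$, and divide the predicted ranks into $K$ equal cells. If $M$ lies in cell $i<K$, draw the design from $P_X$ conditioned on cell $i+1$. If no training point misses, certify with probability
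$$\pi_i=\frac{\min\{1,\alpha(i/K)^{1-n}\}}{1+n/K}.$$
In all other cases, abstain.

For an arbitrary landscape, define $\phi$ and $A$ as in Section A1.4. Put $A_i=A(i/K)$ and $\Phi_i=i/K-A_i$. A design from cell $i+1$ misses with probability $K(\Phi_{i+1}-\Phi_i)$. We also have
$$A_i^n-A_{i-1}^n\le\frac nKA_i^{n-1},\qquad A_i\le\frac iK(1-\Phi_i).$$
The probability of a false certificate is therefore at most
$$\sum_{i=1}^{K-1}\pi_i\,K(\Phi_{i+1}-\Phi_i)(A_i^n-A_{i-1}^n)\le\frac\alpha{1+n/K}\sum_{i=1}^{K-1}n(1-\Phi_i)^{n-1}(\Phi_{i+1}-\Phi_i).$$
The last sum is a left Riemann sum, with mesh at most $1/K$, for $n(1-x)^{n-1}$ over a subinterval of $[0,1]$. This function decreases from $n$ to $0$ and has integral one, so the sum is at most $1+n/K$. The procedure is thus valid at level $\alpha$.

On the landscape $Y=\mu(X)$, its power is $\sum_{i<K}\pi_i\,\mathbb P(M\in\text{cell }i)$. As $K\to\infty$, this tends to
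$$\int_0^1n\min\{u^{n-1},\alpha\}\,du=\alpha^{n/(n-1)}+n\alpha\big(1-\alpha^{1/(n-1)}\big).$$
The right side tends to $\alpha(1+\log(1/\alpha))$ as $n\to\infty$. ∎
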